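# A Short Convergence Proof for Fair Sequential Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Projected Gradient (CPG) was proposed by Raab et al. (2024) for minimizing loss under a fairness constraint when the population reacts to the deployed policy. We give a short, elementary proof of its convergence. First, we note that the published theorem is false if read literally, and we state a corrected version: for small steps, CPG converges to the set of fair critical points. Next, we prove this by comparing each update with one explicit competitor. The argument needs no multiplier bounds, no continuity of the update map, and no invariance principle. Finally, we give counterexamples showing that the corrections are necessary.

## Introduction

A firm whose policy changes the population it serves must account for that change in both its loss and its measure of disparity. Raab et al. (2024) model this task as

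$$\underset{x\in\mathcal A}{\text{minimize}}\quad \mathcal L(x)\qquad\text{subject to}\quad \mathcal H(x)\le 0, \tag{1}$$

where $\mathcal A$ is convex, and the possibly nonconvex functions $\mathcal L$ and $\mathcal H$ already include the population's response. Their algorithm, CPG, projects the gradient step $x-\eta\nabla\mathcal L(x)$ onto the set of $y\in\mathcal A$ with $\alpha\mathcal H(x)+\langle\nabla\mathcal H(x),y-x\rangle\le0$. Their Theorem 1 asserts convergence to a feasible local optimum for small $\eta$, given an invex $\mathcal H$, a feasible problem, and feasible subproblems.

**Read literally, that assertion is false**, even for the participation model that motivates it. We prove it under the customary smoothness and boundedness conditions, with the following readings and corrections. Item $i$ is forced by Example $i$ (see *Counterexamples*).

1. "Local optimum" must mean a first-order critical point, which is also what the original proof sketch aims for.
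2. Convergence is to the set of such points. The iterates have a single limit when that set is finite.
3. The scale factor $\alpha$ must be small. This is automatic under the coupling $\alpha=\sigma\eta$ used to derive CPG.
4. Invexity must be understood relative to $\mathcal A$.
5. For constant steps, some policy must be *strictly* fair.

In return, feasibility of the subproblems becomes a conclusion. We also treat decaying steps, including the borderline case excluded by item 5.

The proof rests on one observation. If the current policy violates fairness by $h\ge0$, the subproblem has a feasible point within distance $O(\alpha h)$. To first order, the update therefore raises the loss by at most $O(\alpha h)$ while lowering the violation by $\alpha h$. A weighted sum of the two then decreases.

### Related Work

Raab et al. (2024) sketch their proof and defer the details to a technical appendix, which we have not been able to consult. Our comparison is with that sketch and with full proofs for closely related methods.

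The closest is by Häberle et al. (2021), who study the same update with $\alpha=1$, polyhedral $\mathcal A$, and several constraints. They assume linearly independent active constraints in every subproblem. Facchinei et al. (2021) analyze a related method with decaying steps, using a penalty function that appears only in the proof. Both analyses rely on bounded subproblem multipliers and on perturbation theory for parametric programs (see *Standard Approaches*). The damped linearized constraint also appears in Muehlebach and Jordan (2022) and Allibhoy and Cortés (2024). Bolte and Pauwels (2016) obtain a single limit for related methods with semi-algebraic data.

Our ingredients are classical. The potential $\mathcal L+p\max(\mathcal H,0)$ is the merit function of Pshenichnyi (1970) and Han (1977). The competitor adapts the interpolation behind Robinson's (1975) error bound. The separation step is that of Fan, Glicksberg, and Hoffman (1957), and the passage from vanishing steps to a single limit goes back to Ostrowski (1966). Our contribution is a proof for CPG that uses only these ingredients, together with the corrected statement.

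## Setting

Policies are points of $\mathcal A\subset\mathbb R^k$, and $x_t$ is the policy deployed at time $t\in\{1,2,\dots\}$. A policy $x$ is **fair** if $\mathcal H(x)\le0$. Its **violation** is $\mathcal H_+(x)=\max(\mathcal H(x),0)$.

**Assumption 1** (Gradients). *$\mathcal A$ is nonempty, compact, and convex. The gradients $\nabla\mathcal L$ and $\nabla\mathcal H$ are Lipschitz on $\mathcal A$ and are observed at each deployed policy.*

Raab et al. leave smoothness and boundedness unstated, but some form of each is needed even for gradient descent. On $\mathbb R$, that method diverges for $\mathcal L(x)=x$, and it cycles between $\pm(3\eta/4)^2$ for $\mathcal L(x)=|x|^{3/2}$. Remark 3 covers bounded runs in an unbounded $\mathcal A$.

**Assumption 2** (Invexity). *Each critical point of $\mathcal H$ minimizes $\mathcal H$ over $\mathcal A$. Here $x\in\mathcal A$ is critical for $\mathcal H$ if $\langle\nabla\mathcal H(x),y-x\rangle\ge0$ for all $y\in\mathcal A$.*

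We call $x\in\mathcal A$ a **fair critical point** of Problem 1 if it satisfies the Karush–Kuhn–Tucker conditions: for some $\lambda\ge0$,

$$\mathcal H(x)\le0,\qquad \lambda\mathcal H(x)=0,\qquad \langle\nabla\mathcal L(x)+\lambda\nabla\mathcal H(x),\,y-x\rangle\ge0\quad\text{for all }y\in\mathcal A. \tag{2}$$

### Fair Participation

In the participation model, a policy is a vector $\ell\le0$ of group losses. Group $g$ participates at rate $\rho_g=f_g(\ell_g)$, where $f_g'<0$ and $f_g(0)=0$. With $\bar\rho$ the mean rate,

$$\mathcal L(\ell)=\langle\ell,\rho\rangle,\qquad \mathcal H(\ell)=\frac1k\sum_{g=1}^k(\rho_g-\bar\rho)^2-\varepsilon. \tag{3}$$

Here items 4 and 5 hold automatically if $\varepsilon>0$ and the firm can degrade service, as in the Pareto-closure assumption of Raab et al.

**Proposition 1.** *Suppose that $\varepsilon>0$, and that $\ell\in\mathcal A$ and $\ell\le\ell'\le0$ imply $\ell'\in\mathcal A$. Then Assumption 2 holds, and some policy has $\mathcal H<0$.*

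*Proof.* We have $0\in\mathcal A$ and $\mathcal H(0)=-\varepsilon=\min\mathcal H$. If $\mathcal H(\ell)>-\varepsilon$, some group has $\rho_g>\bar\rho\ge0$, so $\ell_g<0$. We can raise $\ell_g$ within $\mathcal A$, and $\partial_g\mathcal H(\ell)=\frac2k(\rho_g-\bar\rho)f_g'(\ell_g)<0$. Thus $\ell$ is not critical. □

### Standard Approaches

The usual analysis of such methods passes through the dual of the subproblem. For example, Häberle et al. (2021) invoke a sensitivity theorem to show that the subproblem's solution and multipliers depend continuously on the current point. They choose a penalty weight above all these multipliers, derive descent from the subproblem's optimality conditions, and finish with LaSalle's invariance principle.

We replace the sensitivity theorem, the multiplier bound, and the subproblem's optimality conditions with the single comparison (4). A second comparison identifies the limit points. Beyond compactness, we use only Taylor's inequality and the separation of two convex sets in the plane.

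### A Failure Mode of the Two-Phase Argument

The original sketch has CPG reach fairness first and reduce loss afterwards. The first phase need not end. Take $\mathcal A=[-1,1]$, $\mathcal L(x)=-x$, $\mathcal H(x)=x$, $x_1=1$, and $\alpha<1$. Then $x_t=(1-\alpha)^{t-1}$, so no iterate is fair and the loss rises at every step. We therefore track loss and violation together.

## Algorithm and Asymptotic Convergence

For $\eta,\alpha>0$, $x\in\mathcal A$, and $y\in\mathbb R^k$, define

$$q_x(y)=\langle\nabla\mathcal L(x),y-x\rangle+\frac{\|y-x\|^2}{2\eta},\qquad c_x(y)=\alpha\mathcal H(x)+\langle\nabla\mathcal H(x),y-x\rangle.$$

Call $y$ **admissible** at $x$ if $y\in\mathcal A$ and $c_x(y)\le0$. The algorithm is

$$x_{t+1}=\arg\min\{\,q_{x_t}(y): y\text{ is admissible at }x_t\,\}. \tag{CPG}$$

The minimizer exists and is unique whenever some point is admissible.

**Assumption 3** (Strict Feasibility). *Some $x\in\mathcal A$ has $\mathcal H(x)<0$.*

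In the model (3), this differs from ordinary feasibility for just one value of $\varepsilon$.

**Theorem 1** (Asymptotic Convergence). *Under Assumptions 1 to 3, there is $\tau>0$ such that the following holds for all $\eta,\alpha\in(0,\tau]$ and all $x_1\in\mathcal A$. Every subproblem of CPG is feasible, and the distance from $x_t$ to the set of fair critical points tends to zero. If that set is finite, $x_t$ converges to one of its elements.*

*Proof.* Let $B\ge1$ be an upper bound for the diameter of $\mathcal A$, for $\|\nabla\mathcal L\|$ and $\mathcal H$ on $\mathcal A$, and for the Lipschitz constants of both gradients. By Assumptions 2 and 3, $\mathcal H$ is negative at its critical points. Hence the continuous function

$$G(x)=\max_{y\in\mathcal A}\,\langle\nabla\mathcal H(x),x-y\rangle$$

is positive on the compact set $\{x\in\mathcal A:\mathcal H(x)\ge0\}$, and so is at least some $\gamma>0$ there. Set

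$$K=\frac B\gamma,\qquad \tau=\frac1{2B^2(1+K)^2},\qquad p=BK+\frac{BK^2\alpha}{2\eta}.$$

For $\eta,\alpha\le\tau$, we have $\alpha\le1$, $\alpha K\le1$, and $\eta B(1+p)\le\tau B^2(1+K)^2=\frac12$.

*Step 1: A nearby competitor.* Let $x\in\mathcal A$ and $h=\mathcal H_+(x)$. Choose $y$ attaining $G(x)$, and put

$$z=x+\frac{\alpha h}{\gamma}(y-x).$$

Since $\alpha h/\gamma\le\alpha K\le1$, we have $z\in\mathcal A$. Also $c_x(z)=\alpha\mathcal H(x)-\alpha hG(x)/\gamma\le0$. Thus $z$ is admissible, and the update $x^+$ exists. Using $\|z-x\|\le K\alpha h$ and $h\le B$,

$$q_x(x^+)\le q_x(z)\le BK\alpha h+\frac{(K\alpha h)^2}{2\eta}\le p\,\alpha h. \tag{4}$$

*Step 2: Descent.* Let $d=x^+-x$. Both $F=\mathcal L$ and $F=\mathcal H$ satisfy Taylor's inequality $F(x^+)\le F(x)+\langle\nabla F(x),d\rangle+\frac B2\|d\|^2$. Combining it with (4) and with $c_x(x^+)\le0$, respectively, gives

$$\mathcal L(x^+)\le\mathcal L(x)+p\,\alpha h-\frac{\|d\|^2}{2\eta}+\frac B2\|d\|^2, \tag{5}$$

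$$\mathcal H_+(x^+)\le(1-\alpha)h+\frac B2\|d\|^2. \tag{6}$$

In (6), we may write $\mathcal H_+$ on the left because the right side is nonnegative. Add $p$ times (6) to (5). The terms $p\alpha h$ cancel, and $B(1+p)\le1/(2\eta)$, so $V=\mathcal L+p\mathcal H_+$ satisfies

$$V(x^+)\le V(x)-\frac{\|d\|^2}{4\eta}. \tag{7}$$

Since $V$ is bounded below, $x_{t+1}-x_t\to0$.

*Step 3: Limit points.* Let $x_t\to\bar x$ along a subsequence, so that $x_{t+1}\to\bar x$ along it too. Passing to the limit in $c_{x_t}(x_{t+1})\le0$ gives $\mathcal H(\bar x)\le0$. Any $y\in\mathcal A$ with $c_{\bar x}(y)<0$ is admissible at all late terms of the subsequence, so

$$q_{\bar x}(y)=\lim q_{x_t}(y)\ge\lim q_{x_t}(x_{t+1})=0.$$

The convex set $\{(r,s): r\ge q_{\bar x}(y)\text{ and }s\ge c_{\bar x}(y)\text{ for some }y\in\mathcal A\}$ therefore misses the open negative quadrant. A separating line gives $a,b\ge0$, not both zero, with

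$$a\,q_{\bar x}(y)+b\,c_{\bar x}(y)\ge0\quad\text{for all }y\in\mathcal A.$$

At $y=\bar x$, the left side equals $b\alpha\mathcal H(\bar x)\le0$. Hence $b\mathcal H(\bar x)=0$, and $\bar x$ minimizes the left side over $\mathcal A$. Differentiating at this minimizer yields

$$\langle a\nabla\mathcal L(\bar x)+b\nabla\mathcal H(\bar x),\,y-\bar x\rangle\ge0\quad\text{for all }y\in\mathcal A. \tag{8}$$

If $a=0$, then $\bar x$ is a critical point of $\mathcal H$ with $\mathcal H(\bar x)=0$, which is impossible. So (2) holds with $\lambda=b/a$.

Every limit point is thus a fair critical point, and compactness gives convergence to the set of such points. If this set is finite, the vanishing steps eventually cannot cross the gaps between its elements, so $x_t$ converges. □

**Remark 1** (Sharpness). Every fair critical point $x$ is a fixed point of CPG. Indeed, $x$ is admissible, and (2) gives $\langle\nabla\mathcal L(x),y-x\rangle\ge\lambda\alpha\mathcal H(x)=0$ for all admissible $y$. No smaller set therefore contains the limit points of all runs. In particular, when there are finitely many fair critical points, the original conclusion holds from every start if and only if all of them are local minimizers.

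**Remark 2** (Cumulative violation). Summing (6) and (7) shows that the total violation is finite:

$$\alpha\sum_{t\ge1}\mathcal H_+(x_t)\le\mathcal H_+(x_1)+2B\eta\,\big(V(x_1)-\min_{\mathcal A}\mathcal L\big).$$

**Remark 3** (Unbounded domains). Let $\mathcal A$ be closed and convex, with locally Lipschitz gradients. The proof applies to any run that stays in a given compact convex set $X\subset\mathcal A$, with $\tau$ depending on $X$. It suffices to compute $B$ and the maximum defining $G$ over $\{y\in\mathcal A:\operatorname{dist}(y,X)\le1\}$, and $\gamma$ over $X\cap\{\mathcal H\ge0\}$.

### Special Case: Decaying Step Sizes

The experiments of Raab et al. use harmonically decaying steps. To cover such schedules with the ratio $\alpha/\eta$ held fixed, run step $t$ with parameters $(s_t\eta,s_t\alpha)$, where $s_t\in(0,1]$ and $\sum_t s_t=\infty$.

**Proposition 2.** *(i) Theorem 1 holds for every such schedule, with the same $\tau$.*

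*(ii) Suppose that Assumption 1 holds, $\min_{\mathcal A}\mathcal H=0$, and $s_t\to0$. If $\alpha\le1$ and the unscaled subproblem is feasible at every $x\in\mathcal A$, then $\mathcal H(x_t)\to0$.*

In case (ii), every limit point is fair and satisfies the Fritz John condition (8) with $(a,b)=(0,1)$. This says nothing about the loss, but (2) may have no solution at all, as in Example 5.

*Proof.* Keep $q$, $c$, and admissibility as defined for $(\eta,\alpha)$. Write $d_t=x_{t+1}-x_t$ and $w_t=d_t/s_t$. If $y$ is admissible at $x_t$, then $x_t+s_t(y-x_t)$ is feasible for the scaled subproblem. Dividing that subproblem's constraint and objective by $s_t$ gives

$$c_{x_t}(x_t+w_t)\le0,\qquad q_{x_t}(x_t+w_t)\le q_{x_t}(y). \tag{9}$$

(i) Scaling leaves $p$ unchanged, so Steps 1 and 2 give $\sum_t\|d_t\|^2/s_t<\infty$. In particular, $d_t\to0$. Let $\bar x$ be a limit point. It suffices to find a subsequence with $x_t\to\bar x$ and $w_t\to0$, since by (9) Step 3 then applies with $x_t+w_t$ in place of $x_{t+1}$.

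We use a standard crossing argument (cf. Bertsekas and Tsitsiklis 2000). If there is no such subsequence, there is $\delta>0$ such that $\|w_t\|\ge\delta$ at all late times with $\|x_t-\bar x\|\le\delta$. Over those times, both $\sum\|d_t\|$ and $\sum s_t$ are finite. By the first bound, the run travels from within $\delta/2$ of $\bar x$ to beyond $\delta$ only finitely often, so it eventually stays within $\delta$. The second bound then contradicts $\sum_t s_t=\infty$.

(ii) The right side of the second inequality in (9) is bounded, so $w_t$ is bounded. Inequality (6), which uses only the constraint, gives $\mathcal H(x_{t+1})\le(1-s_t\alpha)\mathcal H(x_t)+Cs_t^2$ for a constant $C$. For any $\delta>0$ and all large $t$, it follows that

$$\mathcal H(x_{t+1})-\delta\le(1-s_t\alpha)\big(\mathcal H(x_t)-\delta\big).$$

Since $\sum_t s_t=\infty$, we get $\limsup\mathcal H(x_t)\le\delta$. □

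## Counterexamples

These examples justify the five items of the *Introduction* and are not used in the proofs above. Each satisfies Assumption 1, has a fair policy, and has feasible subproblems along the run considered.

**Example 1** (The limit need not be a local optimum). In the model (3), take $k=2$, $f_g(\ell_g)=-\ell_g$, $\varepsilon>0$, and $\mathcal A=\{\ell\le0:\ell_1+\ell_2\ge-1\}$. Then

$$\mathcal L(\ell)=-\|\ell\|^2,\qquad \mathcal H(\ell)=\tfrac14(\ell_1-\ell_2)^2-\varepsilon,$$

and Proposition 1 applies. On the diagonal, the linearized constraint is vacuous, and CPG sends $(-r,-r)$ to $(-r',-r')$ with $r'=\min((1+2\eta)r,\frac12)$. For all $\eta,\alpha>0$, every nonzero diagonal start therefore ends at $(-\frac12,-\frac12)$. This point is strictly fair. It is not a local minimizer, because $\mathcal L(-\frac12+s,-\frac12-s)=-\frac12-2s^2$.

Random initialization is no general remedy. For $\mathcal A=[-1,1]$, $\mathcal L(x)=x^3$, $\mathcal H\equiv-1$, and $\eta<\frac13$, every start in $(0,1]$ converges to $0$.

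**Example 2** (There need not be a single limit). This example is in the spirit of those in Absil, Mahony, and Andrews (2005). Take $\mathcal A=[0,1]\times[-1,1]$, $\mathcal H\equiv-1$, and

$$\mathcal L(u,v)=u^5\big[1+(v-\sin(1/u))^2\big],\qquad\mathcal L(0,v)=0.$$

The second derivatives are bounded. A critical point with $u>0$ would have $v=\sin(1/u)$ and hence $\partial_u\mathcal L=5u^4>0$, a contradiction. For small $\eta$, Theorem 1 thus gives $u_t\to0$, and (7) shows that $\mathcal L(x_t)$ is nonincreasing.

Let $u_1>0$ and $\eta\le1/58$. Since $|\partial_u\mathcal L|\le29u^3$, we have $|u_{t+1}-u_t|\le u_t^3/2$. So $u_t$ stays positive, and $1/u_t\to\infty$ with increments tending to zero.

Suppose that $v_t\to v$. The function $W(r)=1+(v-\sin r)^2$ equals $1$ at points $a_n\to\infty$ and is at least $2$ at points $b_n\in(a_n,a_n+2\pi)$. Let $t_n\le t_n'$ be the first times that $1/u_t$ exceeds $a_n$ and $b_n$. The overshoots tend to zero and $a_n/b_n\to1$, so $\liminf\mathcal L(x_{t_n'})/\mathcal L(x_{t_n})\ge2$. This contradicts monotonicity, so $x_t$ does not converge.

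**Example 3** (Small $\eta$ alone is not enough). Take $\mathcal A=[-2,2]$, $\mathcal H(x)=\frac{x^2}{1+x^2}-\frac4{25}$, and $\alpha=1$. Assumptions 2 and 3 hold. Since $\mathcal H(2)=\frac{16}{25}$ and $\mathcal H'(2)=\frac4{25}$, the only admissible point at $2$ is $-2$, and vice versa. For every $\mathcal L$ and $\eta$, CPG alternates between these unfair policies, as in the familiar cycles of Newton's method.

**Example 4** (Invexity on $\mathbb R^k$ is not enough). Take $\mathcal A=[-1,2]\times\{0\}$, $\mathcal L\equiv0$, and $\mathcal H(u,v)=\varphi(u)+v$. Here $\varphi$ is smooth, equals $1+u^2$ on $[-1,1]$, and has $\varphi(2)<0$. The gradient of $\mathcal H$ never vanishes, so $\mathcal H$ is invex on $\mathbb R^2$. For any $\alpha\le1$ and $u^2=\alpha/(4-\alpha)$, CPG sends $u$ to $u-\alpha(1+u^2)/(2u)=-u$. This is an unfair cycle for every $\eta$.

**Example 5** (Constant steps require strict feasibility). Let $\mathcal A$ be the unit disk, $\mathcal L(u,v)=-u$, and $\mathcal H(u,v)=u^2+v^2$. Assumption 2 holds, and the origin is the only fair policy. For $x=(u,v)\neq0$, projecting the gradient step onto the half-plane $\{c_x\le0\}$ gives

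$$x^+=(1-\mu)x+(\eta,0),\qquad \mu=\max\Big(0,\ \frac\alpha2+\frac{\eta u}{\|x\|^2}\Big).$$

This is the CPG update whenever it lies in $\mathcal A$. For all $\eta,\alpha\in(0,1]$, the two points $\frac\eta2\big(1,\pm\sqrt{\alpha/(4-\alpha)}\big)$ have $\mu=2$ and form an unfair cycle.

Choosing $\eta$ after the starting point does not help. Fix $x_1=(0,1)$ and a rational $\alpha\in(0,1]$, and let $\eta\le\alpha/2$ be transcendental. Projections are nonexpansive, so $\|x^+\|\le(1-\alpha/2)\|x\|+\eta\le1$, and the formula applies. By induction, $u_t$, $v_t$, and $\mu_t$ are values at $\eta$ of rational functions over $\mathbb Q$ with no pole at $0$. At $0$, the function for $v_t$ is nonzero and the function for $\mu_t$ equals $0$ or $\alpha/2$. Transcendence then gives $\mu_t\ne1$, so $v_{t+1}=(1-\mu_t)v_t\neq0$. If $x_t\to0$, then $\mu_tx_t\to(\eta,0)$. Thus $\mu_t\to\infty$ and $|v_t|$ eventually increases, a contradiction.

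## Conclusion

Invexity and strict feasibility provide an admissible point whose distance from the current policy is at most proportional to the violation. Comparing the update with that point makes a fixed combination of loss and violation decrease, and convergence to the fair critical points follows (Theorem 1). Every such point is a fixed point of CPG, so a guarantee of local optimality requires further assumptions or a different algorithm.

## Ethical Statement

These guarantees have limits that matter in deployment. They assume exact gradients and exact values of the disparity. Every deployed policy may be unfair, although the total violation is finite in the setting of Theorem 1. The limit may also be worse than nearby fair policies, as Example 1 shows.
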